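\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{trace}}
\newcommand{\tr}{\operatorname{tr}_p}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\br}{\boldsymbol{\rho}}

\title[A short proof for the LSD of the commutator]{A Short Proof for the Limiting Spectral Distribution of the Commutator of two data Matrices}
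\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X_k=\Sigma_k^{1/2}Z_k$, $k=1,2$, where the $p\times n$ matrices $Z_1,Z_2$ have independent standardized entries with uniformly bounded moments of some order above two. The positive semi-definite matrices $\Sigma_1,\Sigma_2$ commute, are independent of $Z_1,Z_2$, have bounded second spectral moments, and have a non-random joint limiting spectral distribution that is concentrated on neither coordinate axis. Hazarika and Paul showed that, as $p/n\to c\in(0,\infty)$, the spectral distribution of $n^{-1}(X_1X_2^*-X_2X_1^*)$ converges almost surely to a law described by two Mar\v{c}enko--Pastur-type equations. We give a short, self-contained proof under the same hypotheses. It works with the original matrix throughout, and it uses no bound on extreme eigenvalues and no analytic continuation. A single estimate shows that, at each point of the left half-plane, the solution with positive real parts is unique and depends continuously on the population spectrum.
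\end{abstract}

\maketitle

\section{Introduction}

The study of limiting spectral distributions (LSDs) of large random matrices goes back to Wigner \cite{Wigner} and to Mar\v{c}enko and Pastur \cite{MP}. For matrices built from independent observations, the usual tool is the Stieltjes transform, combined with the removal of one observation at a time (\cite{SB}, \cite{BS}). Bai and Zhou \cite{BZ} showed that this method needs little beyond the concentration of quadratic forms. Yaskov \cite{Yaskov} gave a short proof of the Mar\v{c}enko--Pastur theorem in which these forms need only converge in probability. Recent work treats sample covariance matrices with much more general covariance structure (\cite{Louart}, \cite{Deitmar}).

Commutators lead to different limit laws. Nica and Speicher \cite{NS} determined the distribution of the commutator of two free random variables. Dembczak-Ko{\l}odziejczyk and Lytova \cite{DL} studied sums of matrices $xy^T+yx^T$ for vectors that are isotropic on average. Hazarika and Paul considered the commutator
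$$S_n:=n^{-1}(X_1X_2^*-X_2X_1^*)$$
of two independent $p\times n$ data matrices with population covariances $\Sigma_1$ and $\Sigma_2$. They found its LSD first for $\Sigma_1=\Sigma_2$ \cite{HP24} and then for commuting pairs \cite[Theorem 4.1]{HP}. The latter result, with its moment and convergence hypotheses, is Theorem \ref{main} below. We know of no earlier proof in this generality other than theirs.

The proof in \cite{HP} first treats bounded covariances and truncated entries. There, a bound on $\|S_n\|_{op}$ keeps certain resolvent traces away from the imaginary axis, high moment estimates control all the quadratic forms simultaneously, and Lipschitz estimates link two successive deterministic approximations. The general case is reached through three auxiliary matrices and a second limit in the truncation level. Uniqueness and continuity are proved separately, in a sector far from the imaginary axis, and are then extended by analyticity.

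The contribution of this paper is a proof that needs none of these steps. It rests on three observations.
\begin{enumerate}
\item The unknowns in the limiting equations come from expected spectral measures weighted by $\Sigma_1$ and $\Sigma_2$. A second moment computation shows that these measures are tight, so we pass to a weak limit \emph{before} deriving any equation. The limits are non-zero measures. Their transforms therefore have positive real parts, and this is all that is needed to control the denominators.
\item The contribution of one pair of observations then depends continuously on two $2\times2$ matrices, which concentrate in probability. This contribution is bounded in $L^2$, because it is bilinear in two independent vectors. Its mean can thus be computed without modifying $S_n$.
\item The limiting equations are built from inversions and positive linear combinations. These operations do not increase $|a-b|/\sqrt{\Re a\,\Re b}$. One application of the Cauchy--Schwarz inequality then gives uniqueness and continuity together, at any given point.
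\end{enumerate}

Several ingredients are borrowed. The theorem, the removal of a pair of columns and the form of the deterministic equivalent are from \cite{HP}, which follows the method of \cite{SB}. Working with expectations and with convergence in probability of quadratic forms follows \cite{Yaskov}; subsequential limits of expected transforms are also standard, see \cite{DL}. The quantity in (3) is a function of the hyperbolic distance. Its use for equations of this kind is taken from Ajanki, Erd\H{o}s and Kr\"uger \cite[Section 4]{AEK}; see also Helton, Rashidi Far and Speicher \cite{HRS} and the semi-metric of Louart and Couillet \cite{LC}. No result of these papers is assumed. Besides elementary probability, we use Prokhorov's theorem, the continuity theorem for Stieltjes transforms and McDiarmid's inequality.

Section \ref{sec:model} sets up the model, and Section \ref{sec:stieltjes} introduces the weighted spectral measures. Section \ref{sec:main} states the theorem and deduces it from its intermediate steps, which are proved in the appendices.

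\section{Model and preliminaries}\label{sec:model}

\textbf{Notations:} The open left and right half-planes are $\C_L$ and $\C_R$, and $\R_+=[0,\infty)$. For $z\in\C_L$ we always write $u=-\Re z>0$. The operator and Frobenius norms are $\|\cdot\|_{op}$ and $\|\cdot\|_F$, and $\tr=p^{-1}\Tr$. Weak convergence is written $\xrightarrow{d}$. A term $o_P(1)$ tends to zero in probability.

For each $n$, let $Z_1,Z_2$ be complex random matrices of size $p\times n$, where $p=p(n)$. We write $z_{ij}^{(k)}$ for the entries of $Z_k$ and $Z_{kj}$ for its $j$th column. The scaling matrices $\Sigma_1,\Sigma_2$ are positive semi-definite (p.s.d.), of size $p\times p$, and possibly random. The pair $(\Sigma_1,\Sigma_2)$ is independent of $(Z_1,Z_2)$, and $X_k=\Sigma_k^{1/2}Z_k$. Dependence on $n$ is usually suppressed.

\begin{definition}
If $\Sigma_1$ and $\Sigma_2$ commute, their joint empirical spectral distribution $H_n$ puts mass $1/p$ on the pair of eigenvalues $\bl=(\lambda_1,\lambda_2)^T$ of each vector in a common orthonormal eigenbasis. We also set $\Sigma_0:=I_p$ and $\lambda_0:=1$.
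\end{definition}

\begin{definition}
Let $x_{kj}:=n^{-1/2}\Sigma_k^{1/2}Z_{kj}$ and $U_j:=[x_{1j}:x_{2j}]\in\C^{p\times2}$, so that
\begin{equation}\label{eq:S}
S_n=\sum_{j=1}^n(x_{1j}x_{2j}^*-x_{2j}x_{1j}^*)=\sum_{j=1}^nU_jJU_j^*,\qquad J:=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\end{equation}
For $z\in\C_L$, let $Q:=(S_n-zI_p)^{-1}$ and $Q_j:=(S_n-U_jJU_j^*-zI_p)^{-1}$.
\end{definition}

Both $Q$ and $Q_j$ are resolvents of skew-Hermitian matrices. This fact and the resolvent identity give
\begin{equation}\label{eq:res}
\|Q\|_{op},\ \|Q_j\|_{op}\le 1/u,\qquad Q_j-Q=QU_jJU_j^*Q_j.
\end{equation}

\section{Stieltjes transforms on the imaginary axis}\label{sec:stieltjes}

The Stieltjes transform of a finite positive measure $\mu$ on $\ii\R$ is $s_\mu(z):=\int(t-z)^{-1}\mu(dt)$, $z\in\C_L$. The integrand is bounded and continuous, so weak convergence of measures implies pointwise convergence of their transforms. Moreover,
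\begin{equation}\label{eq:pos}
\Re s_\mu(z)=u\int|t-z|^{-2}\mu(dt)>0\qquad\text{whenever }\mu\ne0.
\end{equation}
After a rotation, the classical inversion and continuity theorems \cite[Appendix B]{BS} say the following. The transform determines the measure. If $\mu_n,\mu$ are probability measures and $s_{\mu_n}\to s_\mu$ on $\C_L$, then $\mu_n\xrightarrow{d}\mu$. Convergence on a dense subset of $\C_L$ is enough, since $|s_{\mu_n}'(z)|\le u^{-2}$.

The empirical spectral distribution $F^{S_n}$ puts mass $1/p$ on each eigenvalue of $S_n$. Its transform is $\tr Q$.

\begin{definition}\label{def:mu}
For non-random scaling matrices and $k=0,1,2$, define a measure on $\ii\R$ by
$$\mu_{kn}(B):=\E\tr\big(\Sigma_k\mathbf{1}_B(S_n)\big),$$
where $\mathbf{1}_B(S_n)$ is the spectral projection of $S_n$ for the Borel set $B$. This measure is positive, its mass is $\tr\Sigma_k$, and its transform is $h_{kn}(z):=\E\tr(\Sigma_kQ)$.
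\end{definition}

\section{LSD under a commuting pair of scaling matrices}\label{sec:main}

\begin{definition}
For $\mathbf{a}=(a_1,a_2)\in\C_R^2$, let $\br(\mathbf{a})=(\rho_1(\mathbf{a}),\rho_2(\mathbf{a}))^T$, where
\begin{equation}\label{eq:rho}
\rho_1(\mathbf{a}):=\frac{a_2}{1+a_1a_2}=\frac1{a_1+1/a_2},\qquad
\rho_2(\mathbf{a}):=\frac{a_1}{1+a_1a_2}=\frac1{a_2+1/a_1}.
\end{equation}
\end{definition}

\begin{remark}\label{rem:bounded}
Since $\C_R$ is closed under addition and inversion, $1+a_1a_2=a_2(a_1+1/a_2)\neq0$ and $\br(\mathbf{a})\in\C_R^2$. Hence, for $z\in\C_L$, the functions
$$\bl\longmapsto\frac{\lambda_k}{-z+\bl^T\br(\mathbf{a})},\qquad k=0,1,2,$$
are continuous and bounded on $\R_+^2$. Taking the real part of the denominator gives the bound $1/u$ for $k=0$ and the bound $1/\Re\rho_k(\mathbf{a})$ for $k=1,2$.
\end{remark}

\begin{theorem}[Hazarika and Paul {\cite[Theorem 4.1]{HP}}]\label{main}
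\textbf{Main Theorem:} In the model of Section \ref{sec:model}, assume that
\begin{enumerate}
\item[$\boldsymbol{T}_1$:] $c_n:=p/n\to c\in(0,\infty)$;
\item[$\boldsymbol{T}_2$:] the $z_{ij}^{(k)}$ are independent, $\E z_{ij}^{(k)}=0$, $\E|z_{ij}^{(k)}|^2=1$ and $\E|z_{ij}^{(k)}|^{2+\eta_0}\le L$, for constants $\eta_0,L>0$;
\item[$\boldsymbol{T}_3$:] $\Sigma_1$ and $\Sigma_2$ commute for every $n$;
\item[$\boldsymbol{T}_4$:] almost surely $H_n\xrightarrow{d}H$, a non-random probability measure on $\R_+^2$ with $H(\lambda_k>0)>0$ for $k=1,2$;
\item[$\boldsymbol{T}_5$:] almost surely $\limsup_n\tr\Sigma_k^2<D_0$ for $k=1,2$, where $D_0$ is a constant.
\end{enumerate}
Then, for each $z\in\C_L$, exactly one $\bh=\bh(z)=(h_1(z),h_2(z))^T\in\C_R^2$ satisfies
\begin{equation}\label{eq:h}
\bh=\int\frac{\bl\,dH(\bl)}{-z+\bl^T\br(c\bh)}.
\end{equation}
Almost surely $F^{S_n}\xrightarrow{d}F$, where $F$ is the probability measure on $\ii\R$ with
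\begin{equation}\label{eq:s}
s_F(z)=\int\frac{dH(\bl)}{-z+\bl^T\br(c\bh(z))},\qquad z\in\C_L,
\end{equation}
or equivalently
\begin{equation}\label{eq:s2}
s_F(z)=\frac1z\Big(\frac2c-1\Big)-\frac{2}{cz}\cdot\frac1{1+c^2h_1(z)h_2(z)}.
\end{equation}
The functions $h_1,h_2$ are Stieltjes transforms of finite measures on $\ii\R$. For each $z$, the vector $\bh(z)$ is continuous in $H$ with respect to weak convergence.
\end{theorem}

\subsection{Proof of the equivalent characterization}\label{sec:equiv}
This is the computation in \cite{HP}. Multiply \eqref{eq:s} by $-z$, multiply the $k$th coordinate of \eqref{eq:h} by $\rho_k(c\bh)$, and add. The integrands sum to $1$, so
$$1=-zs_F+h_1\rho_1(c\bh)+h_2\rho_2(c\bh)=-zs_F+\frac2c\Big(1-\frac1{1+c^2h_1h_2}\Big).$$
Solving for $s_F$ gives \eqref{eq:s2}.\qed

\subsection{Sketch of the proof}
\begin{enumerate}
\item Equation \eqref{eq:h} has at most one solution in $\C_R^2$, and it is continuous in $H$ (Theorem \ref{thm:unique}).
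\item The measures $\mu_{kn}$ have subsequential limits (Lemma \ref{lem:tight}).
\item Along such a subsequence, the expected resolvent satisfies an approximate linear identity (Theorem \ref{thm:equiv}). Three choices of test matrix turn it into \eqref{eq:h} and \eqref{eq:s} (Theorem \ref{thm:exist}).
\item Concentration gives almost sure convergence (Section \ref{sec:as}).
\end{enumerate}

\subsection{Uniqueness and continuity of the solution}

\begin{theorem}\label{thm:unique}
Fix $z\in\C_L$ and $c>0$, and let $G_m\xrightarrow{d}H$ be probability measures on $\R_+^2$. Suppose that $\bh\in\C_R^2$ solves \eqref{eq:h}, and that $\bg_m\in\C_R^2$ solves \eqref{eq:h} with $G_m$ in place of $H$. Then $\bg_m\to\bh$. In particular, taking constant sequences, \eqref{eq:h} has at most one solution in $\C_R^2$.
\end{theorem}
See Section \ref{pf:unique} for the proof.

\begin{remark}
For unequal scaling matrices, \cite[Theorems 4.2 and 4.9]{HP} prove uniqueness among analytic functions of $z$, and continuity along sequences with bounded second moments. Theorem \ref{thm:unique} needs neither restriction. For equal scaling matrices this was already shown in \cite[Section 5]{HP}.
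\end{remark}

\subsection{Existence of solution for non-random scaling matrices}
In the next three statements, $\Sigma_1$ and $\Sigma_2$ are non-random.

\begin{lemma}\label{lem:tight}
Under $\boldsymbol{T}_1$, $\boldsymbol{T}_2$ and $\boldsymbol{T}_5$, each sequence $\{\mu_{kn}\}_n$, $k=0,1,2$, has bounded mass and is tight.
\end{lemma}
See Section \ref{pf:exist-lemmas} for the proof.

\begin{theorem}\label{thm:equiv}
\textbf{Deterministic Equivalent:} Assume $\boldsymbol{T}_1$, $\boldsymbol{T}_2$ and $\boldsymbol{T}_5$, and fix $z\in\C_L$. Suppose that $(h_{1n}(z),h_{2n}(z))^T\to\bh\in\C_R^2$ along a subsequence, and put
$$R:=-zI_p+\rho_1(c\bh)\Sigma_1+\rho_2(c\bh)\Sigma_2.$$
If $M=M_n$ are non-random $p\times p$ matrices with $\sup_n\|M\|_{op}<\infty$, then along that subsequence
\begin{equation}\label{eq:equiv}
\E\tr(RMQ)-\tr M\longrightarrow0.
\end{equation}
\end{theorem}
See Appendix \ref{pf:equiv} for the proof.

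\begin{theorem}\label{thm:exist}
\textbf{Existence of solution:} Assume $\boldsymbol{T}_1$--$\boldsymbol{T}_5$. There are finite measures $\mu_0,\mu_1,\mu_2$ on $\ii\R$, determined by $c$ and $H$, with the following properties. The mass of $\mu_k$ is $\int\lambda_k\,dH>0$. The transforms $h_k:=s_{\mu_k}$ and $\bh:=(h_1,h_2)^T$ satisfy
\begin{equation}\label{eq:three}
\lim_{n\to\infty}h_{kn}(z)=h_k(z)=\int\frac{\lambda_k\,dH(\bl)}{-z+\bl^T\br(c\bh(z))},\qquad k=0,1,2,\quad z\in\C_L.
\end{equation}
\end{theorem}
See Appendix \ref{pf:exist} for the proof.

\subsection{Almost sure convergence under general conditions}\label{sec:as}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{thm:exist} applies to almost every realization of the sequence of scaling matrices, always with the same $\mu_0,\mu_1,\mu_2$. Put $F:=\mu_0$, which has mass $1$. Then \eqref{eq:three} gives \eqref{eq:h} and \eqref{eq:s}, and $\bh(z)\in\C_R^2$ by \eqref{eq:pos}. Theorem \ref{thm:unique} gives uniqueness and continuity, and Section \ref{sec:equiv} gives \eqref{eq:s2}.

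Fix $z\in\C_L$. By independence and the case $k=0$ of \eqref{eq:three}, $\E[\tr Q\mid\Sigma_1,\Sigma_2]\to s_F(z)$ almost surely. The tail bound of Lemma \ref{lem:conc}, with $B=I_p$, does not depend on the scaling matrices. Hence, for every $\epsilon>0$,
$$\mathbb{P}\Big(\big|\tr Q-\E[\tr Q\mid\Sigma_1,\Sigma_2]\big|>\epsilon\Big)\le4\exp(-\epsilon^2u^2c_n^2n/64).$$
By the Borel--Cantelli lemma, $\tr Q\to s_F(z)$ almost surely. With probability one this holds at all points of a countable dense subset of $\C_L$, and then $F^{S_n}\xrightarrow{d}F$.
\end{proof}

\appendix

\section{Some general results}

We use the elementary inequalities
\begin{equation}\label{eq:trace}
|\Tr A|\le\operatorname{rank}(A)\|A\|_{op},\qquad |\Tr(PA)|\le\|A\|_{op}\Tr P\quad\text{for p.s.d. }P.
\end{equation}

\textbf{McDiarmid's inequality} \cite{McD}: Let $f$ be a real measurable function of $n$ independent random vectors, and suppose that changing any one of them changes $f$ by at most $\delta$. Then $\mathbb{P}(|f-\E f|\ge t)\le2\exp(-2t^2/(n\delta^2))$ for all $t>0$.

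The next lemma is a standard weak law for quadratic forms; compare \cite[Proposition 2.1]{Yaskov}.

\begin{lemma}\label{lem:quad}
Let the $2p$ entries of $\xi,\zeta\in\C^p$ be as in $\boldsymbol{T}_2$, and let $A=(a_{il})$ be non-random. Then
$$\E|\xi^*A\zeta|^2=\|A\|_F^2,\qquad \E|\xi^*A\xi-\Tr A|\le\gamma_p\|A\|_F,$$
where $\gamma_p:=\sqrt2+p^{1/4}+2Lp^{1/2-\eta_0/4}=o(\sqrt p)$.
\end{lemma}

\begin{proof}
The variables $\bar\xi_i\zeta_l$ are orthonormal, which gives the identity. The variables $a_{il}\bar\xi_i\xi_l+a_{li}\bar\xi_l\xi_i$, $i<l$, are orthogonal, so the off-diagonal part of $\xi^*A\xi$ has $L^2$ norm at most $\sqrt2\|A\|_F$. For the diagonal part, write $|\xi_i|^2=v_i+w_i$ with $v_i=|\xi_i|^2\mathbf{1}_{\{|\xi_i|\le K\}}$. Then $\operatorname{Var}v_i\le K^2$ and $\E w_i\le LK^{-\eta_0}$. Therefore
$$\E\Big|\sum_ia_{ii}(v_i-\E v_i)\Big|\le K\|A\|_F,\qquad
\E\Big|\sum_ia_{ii}(w_i-\E w_i)\Big|\le2LK^{-\eta_0}\sqrt p\,\|A\|_F.$$
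Add the three bounds and take $K=p^{1/4}$.
\end{proof}

\section{Intermediate results}

\subsection{Proof of Theorem \ref{thm:unique}}\label{pf:unique}

For $a,b\in\C_R$, put $d(a,b):=|a-b|/\sqrt{\Re a\,\Re b}$. This function has three properties.
\begin{enumerate}
\item[(i)] $d(ca,cb)=d(a,b)$. Also $d(1/a,1/b)=d(a,b)$, because $\Re(1/a)=\Re a/|a|^2$.
\item[(ii)] If $d(a_k,b_k)\le\delta$ for $k=1,2$ and $\bl\in\R_+^2$, then $|\bl^T\mathbf{a}-\bl^T\mathbf{b}|\le\delta\sqrt{\Re(\bl^T\mathbf{a})\,\Re(\bl^T\mathbf{b})}$. This is the Cauchy--Schwarz inequality.
\item[(iii)] Both $r:=\sqrt{\Re a/\Re b}$ and $1/r$ are at most $1+d(a,b)$, because $|r-1/r|\le d(a,b)$.
\end{enumerate}

Write $\bg_m=(g_{m1},g_{m2})^T$, and set
$$\delta_m:=\max_{k=1,2}d(g_{mk},h_k),\qquad \alpha_m:=\bl^T\br(c\bg_m),\qquad \beta:=\bl^T\br(c\bh).$$
By \eqref{eq:rho}, $\rho_k$ is composed of an inversion, a sum and another inversion. So (i) and (ii) give $d(\rho_k(c\bg_m),\rho_k(c\bh))\le\delta_m$, and (ii) then gives $|\alpha_m-\beta|\le\delta_m\sqrt{\Re\alpha_m\,\Re\beta}$. Using the equation for $\bg_m$ and the Cauchy--Schwarz inequality, we get for $k=1,2$
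\begin{equation}\label{eq:key}
\bigg|g_{mk}-\int\frac{\lambda_k\,dG_m}{\beta-z}\bigg|
\le\delta_m\bigg(\int\frac{\lambda_k\Re\alpha_m}{|\alpha_m-z|^2}\,dG_m\bigg)^{1/2}
\bigg(\int\frac{\lambda_k\Re\beta}{|\beta-z|^2}\,dG_m\bigg)^{1/2}.
\end{equation}
The middle integral is at most $\Re g_{mk}=\int\lambda_k(\Re\alpha_m+u)|\alpha_m-z|^{-2}dG_m$. The other two integrands do not depend on $m$, are continuous, and have modulus at most $\lambda_k/|\beta-z|$, which is bounded by Remark \ref{rem:bounded}. Hence the first integral tends to $h_k$, and the last tends to
$$\int\frac{\lambda_k\Re\beta}{|\beta-z|^2}\,dH=\Re h_k-u\int\frac{\lambda_k\,dH}{|\beta-z|^2}<\Re h_k.$$
The inequality is strict because $h_k\ne0$ forces $H(\lambda_k>0)>0$. Thus there are $\kappa<1$ and $0\le\epsilon_m\to0$ such that, for large $m$ and $k=1,2$,
$$|g_{mk}-h_k|\le\kappa\delta_m\sqrt{\Re g_{mk}\,\Re h_k}+\epsilon_m\Re h_k.$$
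Dividing by the square root and using (iii), we obtain $\delta_m\le\kappa\delta_m+\epsilon_m(1+\delta_m)$. Hence $\delta_m\to0$. By (iii) again, $|g_{mk}-h_k|\le\delta_m(1+\delta_m)\Re h_k\to0$.\qed

\subsection{Results related to existence}\label{pf:exist-lemmas}

From here on, the scaling matrices are non-random. Under $\boldsymbol{T}_1$, $\boldsymbol{T}_2$ and $\boldsymbol{T}_5$, we have $\tr\Sigma_k\le(\tr\Sigma_k^2)^{1/2}=O(1)$ and, by independence,
\begin{equation}\label{eq:second}
\E\big(\|x_{1j}\|^2\|x_{2j}\|^2\big)=c_n^2\,(\tr\Sigma_1)(\tr\Sigma_2)=O(1).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:tight}]
The mass of $\mu_{kn}$ is $\tr\Sigma_k=O(1)$. The summands in \eqref{eq:S} are independent and centered, with Frobenius norms at most $2\|x_{1j}\|\|x_{2j}\|$. So \eqref{eq:second} gives $\E\|S_n\|_F^2=O(n)$. Tightness now follows from Markov's inequality, since
\[\int|t|\,\mu_{kn}(dt)=\E\tr\big(\Sigma_k(S_n^*S_n)^{1/2}\big)\le p^{-1}\|\Sigma_k\|_F\,\E\|S_n\|_F=O(1).\qedhere\]
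\end{proof}

\begin{lemma}\label{lem:conc}
Assume $\boldsymbol{T}_2$. Let $z\in\C_L$ and $\epsilon,K>0$, and let $B$ be non-random with $\|B\|_{op}\le K$. Then
$$|\tr(BQ)-\tr(BQ_j)|\le\frac{4K}{pu},\qquad
\mathbb{P}\big(|\tr(BQ)-\E\tr(BQ)|>\epsilon\big)\le4\exp\Big(-\frac{\epsilon^2u^2p^2}{64K^2n}\Big).$$
\end{lemma}

\begin{proof}
By \eqref{eq:res}, $Q-Q_j$ has rank at most $2$ and norm at most $2/u$. The first bound follows from \eqref{eq:trace}. Since $Q_j$ does not involve $U_j$, changing $U_j$ changes $\tr(BQ)$ by at most $8K/(pu)$. Apply McDiarmid's inequality to the real and imaginary parts, with $t=\epsilon/\sqrt2$.
\end{proof}

\begin{lemma}\label{lem:two}
Assume $\boldsymbol{T}_1$, $\boldsymbol{T}_2$ and $\boldsymbol{T}_5$, and fix $z\in\C_L$. Let $M=M_n$ be non-random with $\sup_n\|M\|_{op}<\infty$, and put $m_k:=\E\tr(\Sigma_kMQ)$. Then $m_k=O(1)$ and, for any sequence of indices $j=j(n)\le n$,
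$$U_j^*MQ_jU_j=c_n\diag(m_1,m_2)+o_P(1).$$
\end{lemma}

\begin{proof}
The bound on $m_k$ follows from \eqref{eq:trace}. The $(k,l)$ entry of $U_j^*MQ_jU_j$ is $Z_{kj}^*A_{kl}Z_{lj}$, where $A_{kl}:=n^{-1}\Sigma_k^{1/2}MQ_j\Sigma_l^{1/2}$ is independent of $(Z_{1j},Z_{2j})$. We have the non-random bound
$$\|A_{kl}\|_F^2=n^{-2}\Tr\big(\Sigma_kMQ_j\,\Sigma_l(MQ_j)^*\big)\le\frac{\|M\|_{op}^2}{n^2u^2}\|\Sigma_k\|_F\|\Sigma_l\|_F=O(1/n).$$
Apply Lemma \ref{lem:quad} conditionally on $Q_j$. The off-diagonal entries are $o_P(1)$, and the $k$th diagonal entry is $c_n\tr(\Sigma_kMQ_j)+o_P(1)$.

It remains to show that $\tr(\Sigma_kMQ_j)-\E\tr(\Sigma_kMQ)=o_P(1)$. Fix $K>0$, and split the factor $\Sigma_k$ in this difference as $\Sigma'+\Sigma''$, where $\Sigma'':=\Sigma_k\mathbf{1}_{(K,\infty)}(\Sigma_k)$. The resolvents are left unchanged. Since $\|\Sigma'\|_{op}\le K$, the contribution of $\Sigma'$ is $o_P(1)$ by Lemma \ref{lem:conc}. For large $n$ we have $\tr\Sigma''\le D_0/K$, so by \eqref{eq:trace} the contribution of $\Sigma''$ has modulus at most $2D_0\|M\|_{op}/(Ku)$. As $K$ is arbitrary, the claim follows.
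\end{proof}

\section{Proof of Theorem \ref{thm:equiv}}\label{pf:equiv}

All limits are along the given subsequence. Write $\rho_k=\rho_k(c\bh)$, and let $m_k$ be as in Lemma \ref{lem:two}. From $I_p+zQ=QS_n$ and \eqref{eq:S},
\begin{equation}\label{eq:sum}
\tr M+z\tr(MQ)=\frac1p\sum_{j=1}^nW_j,\qquad W_j:=\Tr(U_j^*MQU_jJ).
\end{equation}
Take any sequence $j=j(n)$. Multiplying the identity in \eqref{eq:res} by $U_j^*M$ on the left and $U_j$ on the right gives
\begin{equation}\label{eq:twobytwo}
U_j^*MQ_jU_j=(U_j^*MQU_j)\,T_j,\qquad T_j:=I_2+JU_j^*Q_jU_j.
\end{equation}
By Lemma \ref{lem:two} with $M=I_p$, the matrix $T_j$ converges in probability to
$$T:=\begin{pmatrix}1&ch_2\\-ch_1&1\end{pmatrix}.$$
Its determinant $1+c^2h_1h_2$ is non-zero by Remark \ref{rem:bounded}, so $T_j$ is invertible with probability tending to one. The matrix
$$T^{-1}J=\frac1{1+c^2h_1h_2}\begin{pmatrix}ch_2&1\\-1&ch_1\end{pmatrix}$$
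has diagonal $(\rho_1,\rho_2)$. Hence \eqref{eq:twobytwo} and Lemma \ref{lem:two} give
\begin{equation}\label{eq:W}
W_j=c_n\Tr\big(\diag(m_1,m_2)\,T^{-1}J\big)+o_P(1)=c_n(\rho_1m_1+\rho_2m_2)+o_P(1).
\end{equation}
On the other hand,
$$|W_j|=|x_{2j}^*MQx_{1j}-x_{1j}^*MQx_{2j}|\le2u^{-1}\|M\|_{op}\|x_{1j}\|\|x_{2j}\|.$$
By \eqref{eq:second}, the error term in \eqref{eq:W} is bounded in $L^2$. It is therefore uniformly integrable, and its mean tends to zero. Since the sequence $j(n)$ was arbitrary,
$$\max_{j\le n}\big|\E W_j-c_n(\rho_1m_1+\rho_2m_2)\big|\longrightarrow0.$$
Taking expectations in \eqref{eq:sum}, we conclude that
$$\tr M=-z\,\E\tr(MQ)+\rho_1m_1+\rho_2m_2+o(1)=\E\tr(RMQ)+o(1).$$
This is \eqref{eq:equiv}.\qed

\section{Proof of Theorem \ref{thm:exist}}\label{pf:exist}

By Lemma \ref{lem:tight} and Prokhorov's theorem, every subsequence has a further subsequence along which $\mu_{kn}$ converges weakly to a finite measure $\mu_k$, for $k=0,1,2$. Condition $\boldsymbol{T}_5$ makes $\lambda_k$ uniformly integrable with respect to $\{H_n\}$. So, by $\boldsymbol{T}_4$, the mass of $\mu_k$ is
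$$\lim\int\lambda_k\,dH_n=\int\lambda_k\,dH>0.$$
Fix $z\in\C_L$. Along this subsequence $h_{kn}(z)\to h_k(z):=s_{\mu_k}(z)$, and $h_k(z)\in\C_R$ by \eqref{eq:pos}. Thus Theorem \ref{thm:equiv} applies with $\bh=(h_1(z),h_2(z))^T$.

For $k=0,1,2$, the function $f_k(\bl):=\lambda_k/(-z+\bl^T\br(c\bh))$ is bounded and continuous by Remark \ref{rem:bounded}. In a common orthonormal eigenbasis of $\Sigma_1$ and $\Sigma_2$, the matrix $M:=R^{-1}\Sigma_k$ is diagonal with entries $f_k(\bl)$. Hence $\|M\|_{op}\le\sup|f_k|$ and $\tr M=\int f_k\,dH_n$. For this $M$, \eqref{eq:equiv} reads
$$h_{kn}(z)-\int f_k\,dH_n\longrightarrow0.$$
Since $H_n\xrightarrow{d}H$, we get $h_k(z)=\int f_k\,dH$. This is \eqref{eq:three} along the subsequence.

By Theorem \ref{thm:unique}, the equations for $k=1,2$ determine $\bh(z)$ from $z$, $c$ and $H$. The equation for $k=0$ then determines $h_0(z)$. So the measures $\mu_k$ depend only on $c$ and $H$, and not on the subsequence. Therefore \eqref{eq:three} holds along the full sequence.\qed

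\end{document}
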